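# Analytic Static Information Structures Tolerate Vanishing Noise for All Bounded State-Continuous Costs Exactly When They Nearly Reduce to Shared Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding noise with a density to the measurements of a stochastic team makes Witsenhausen's change of measure to independent measurements available. Hogeboom-Burr and Yüksel asked whether this can be done with an arbitrarily small loss in optimal cost. We ask which information structures permit it, for static teams whose costs are bounded, continuous in the state, and only Borel in the actions. Suppose that the state has a positive density on an open subset of $\mathbb R^d$ and that the measurement maps are real analytic. We show that the loss vanishes for all such costs if and only if the following holds: outside an event of arbitrarily small probability, and after a change of measure, each measurement amounts to a finite label together with a subfamily, named by the label, of finitely many independent sources. Sufficiency holds for arbitrary Borel measurements. For linear measurements the criterion is that the row spaces generate a distributive lattice. For nonlinear ones, non-integrability and non-amenability are further obstructions, and both occur with two agents.

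## 1. Introduction

A change of measure that makes the measurements independent is a basic tool in decentralized control [19] and in games [15, 7]. It leads to existence theorems [20] and to finite approximations [16]. It requires absolute continuity, which typically fails when the measurements satisfy exact relations. Hogeboom-Burr and Yüksel [12] proposed to restore absolute continuity by adding a little noise, and studied whether the optimal cost is recovered as the noise vanishes.

For static teams with bounded continuous costs and convex action spaces, it is recovered. This follows from upper semicontinuity under weak convergence of information structures [21, 11]. For measurable costs, the results of [11] need setwise convergence, which small additive noise does not provide here.

A distinctive aim of [12] is to assume no continuity in the way actions affect later measurements. Once the later agents are averaged out, the earlier ones face a cost that is merely Borel in their actions. Exact joint constraints, such as a balanced budget, also produce such costs. Some continuity is needed, since an agent who observes a uniform variable $\omega$ and pays $1_{\{u\ne\omega\}}$ is defeated by any noise. We therefore keep continuity in the state and ask:

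*Which information structures tolerate vanishing noise for every bounded cost that is continuous in the state?*

The answer depends on how the agents' measurements fit together. A single agent always tolerates the noise. But suppose that three agents observe uniform angles with sum zero, and must report accurate estimates whose sum is exactly zero. Without noise they always succeed. With any noise they fail at least a quarter of the time (Example 5.3).

Theorem 3.6 answers the question for static, real-analytic measurements of a finite-dimensional state with a positive density. Noise is tolerated exactly when, off a small event and up to a change of measure, the agents observe finite labels and possibly overlapping subfamilies of independent sources. Thus the only singular dependence that small noise always removes harmlessly is the literal sharing of variables. No common variables are assumed to exist; the proof constructs them from the stability of optimal costs.

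The theorem also yields dynamic problems with continuous costs and convex action spaces in which the optimal cost is not recovered (Corollary 5.7). Hence the convergence asserted in [12, Theorem 3.5] needs an additional hypothesis. We do not use that theorem.

Two other lines of work are relevant. Hellman and Levy [9, 10] relate the existence of equilibria in Bayesian games with purely atomic types to smoothness and hyperfiniteness of the common knowledge relation. Hyperfiniteness enters our proof as well, through an argument of Connes, Feldman and Weiss [5] (see also [13]). In our setting beliefs need not be atomic, and the countable relation must first be constructed by differential geometry. Second, the three-agent example is a continuous relative of the problem of minimizing carries in addition [6], where the constant $1/4$ also appears.

## 2. Static Teams in Witsenhausen's Intrinsic Model

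Let $P$ be a Borel probability measure on a Polish space $\Omega$. Decision maker (DM) $i\in\{1,\dots,N\}$ observes $y^i=\eta^i(\omega)$, where $\eta^i:\Omega\to\mathbb R^{k_i}$ is Borel. It selects $u^i=\gamma^i(y^i)$ in a standard Borel space $\mathbb U^i$, using a Borel policy $\gamma^i$. This is the static case of the intrinsic model [18]; any noise already present is part of $\omega$.

We call $(P,\eta)$, with $\eta=(\eta^1,\dots,\eta^N)$, the *information structure*. For a bounded Borel cost $c\geq0$, put
$$J(\gamma)=E\,c(\omega,\gamma^1(y^1),\dots,\gamma^N(y^N)),\qquad J^*=\inf_\gamma J(\gamma).$$

### 2.1. Change of measure after adding noise

Fix random vectors $v^i\in\mathbb R^{k_i}$ with densities, independent of each other and of $\omega$. Let $J^*_\sigma$ be the optimal cost when DM $i$ observes $z^i=y^i+\sigma v^i$ instead of $y^i$. Given $\omega$, the law of $z^i$ is dominated by a fixed Gaussian law, so the reduction to independent measurements in [19] applies. Conditioning on the noise shows that $J^*_\sigma\ge J^*$. For the same reason, randomized policies lower neither value.

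**Definition 2.1.** The information structure is *noise stable* if $J^*_\sigma\to J^*$ as $\sigma\downarrow0$, for all action spaces and all bounded Borel costs $c\ge 0$ such that $c(\cdot,u)$ is continuous for every $u$.

### 2.2. Change of measure to shared sources

**Definition 2.2.** The information structure *nearly reduces to shared sources* if for every $\epsilon>0$ there exist, on an extension of $(\Omega,P)$,

- an event $G$ of probability at least $1-\epsilon$,
- a random vector $x=(x_1,\dots,x_m)$ with a density on $\mathbb R^m$,
- finite-valued labels $a=(a^1,\dots,a^N)$, with a set $S^i(a^i)\subset\{1,\dots,m\}$ attached to each value of $a^i$,

such that, on $G$ and for each $i$, the variables $y^i$ and $(a^i,(x_j)_{j\in S^i(a^i)})$ are Borel functions of each other.

The law of $(a,x)$ is dominated by a product measure. A change of measure therefore makes all labels and sources independent. The sets $S^i(a^i)$ may overlap.

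## 3. Noise stability and shared sources

### 3.1. Assumptions and supporting results

For necessity we use the following assumption.

**(A)** $\Omega$ is open in $\mathbb R^d$, $P$ has a positive density on $\Omega$, and every $\eta^i$ is real analytic.

Since $\Omega$ need not be connected, piecewise analytic measurements are covered.

The first lemma is elementary and holds for every bounded Borel cost.

**Lemma 3.1.** (a) For all $\sigma,\epsilon>0$, some noiseless policy $\gamma$ with finite range satisfies $J(\gamma)\le J^*_\sigma+\epsilon$.

(b) If $\gamma$ has countable range, then $\limsup_{\sigma\downarrow0}J^*_\sigma\le J(\gamma)$.

*Proof.* (a) Take finite-range maps $q^i_k$ converging pointwise to the identity. Translation is continuous in $L^1$. So, given $\omega$, the law of $(q^i_k(y^i)+\sigma v^i)_i$ converges in total variation to that of $(z^i)_i$. Apply a nearly optimal noisy policy to these variables with $k$ large, and then fix a favorable value of the noise.

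(b) Choose finitely many disjoint compact sets that carry most of the law of $y^i$ and on each of which $\gamma^i$ is constant. Let DM $i$ use the value on the set nearest to $z^i$. If $y^i$ lies in one of these sets, this gives $\gamma^i(y^i)$ for all small $\sigma$. ∎

We recall three results. The first combines [3, Theorem 1.1] with the sharp constant in Young's inequality [2], all three Lebesgue exponents being $3/2$.

**Theorem 3.2.** Let $B_1,B_2,B_3$ be smooth maps from a neighborhood of $x_0\in\mathbb R^r\times\mathbb R^r$ to $\mathbb R^r$, whose derivatives at $x_0$ are $(x_1,x_2)\mapsto x_1,\ x_2,\ x_1+x_2$. For every $\delta>0$ there is a neighborhood $O$ of $x_0$ such that, for all Borel sets $A_j$ of finite measure,
$$|\{x\in O: B_j(x)\in A_j,\ j=1,2,3\}|\le(1+\delta)(\sqrt3/2)^r(|A_1||A_2||A_3|)^{2/3}.$$

The second is the main step in the proof of the Rashevskii–Chow theorem.

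**Theorem 3.3** [1, Section 3.2]. Suppose that a family of smooth vector fields and their iterated brackets span every tangent space. For each point $q_0$ there are a composition of flows $\Psi(t,q)=e^{t_k\xi_k}\circ\cdots\circ e^{t_1\xi_1}(q)$ of fields in the family, and $t^0\in\mathbb R^k$, such that $\Psi(t^0,q_0)=q_0$ and $\partial_t\Psi(t^0,q_0)$ is onto.

**Theorem 3.4** [8]. Let $C$ be a finite union of closed cubes, and let $g$ be a map analytic near $C$. Then $C$ and $g(C)$ have finite partitions into analytic submanifolds such that $g$ maps each piece of $C$ submersively onto a piece of $g(C)$.

We also need some facts on a lattice $\mathcal L$ of subspaces of a finite-dimensional space, with $0\in\mathcal L$ [4]. If $\mathcal L$ is not distributive, it contains a *diamond*: three distinct members with equal pairwise intersections and equal pairwise sums. If $\mathcal L$ is distributive, it is finite.

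For $\alpha\in\mathcal L$, let $\alpha^-$ be the sum of the members strictly contained in $\alpha$. Call $\alpha$ *irreducible* if $\alpha^-\ne\alpha$.

**(L)** Let $\mathcal L$ be distributive. In each irreducible $\alpha$ choose vectors forming a basis modulo $\alpha^-$. Then, for every $V\in\mathcal L$, the vectors chosen for the irreducibles contained in $V$ form a basis of $V$.

Indeed, these irreducibles sum to $V$. If they are listed by nondecreasing dimension, distributivity gives $\alpha_k\cap\sum_{j<k}\alpha_j=\alpha_k^-$.

### 3.2. Shared sources suffice

**Theorem 3.5.** Every information structure that nearly reduces to shared sources is noise stable.

*Proof.* We use subtractive dither [17], with one dither variable for each source. Assume $0\le c\le1$. Fix a policy $\gamma$, a number $\epsilon>0$, and $G,a,x$ as in Definition 2.2.

**Step 1.** Append to $x$ an independent uniform coordinate that no DM observes. By stochastic realization we may assume, without changing the joint law of the given variables, that $\omega=R(a,x)$ for a Borel map $R$ and that $G$ is a Borel set of values of $(a,x)$. Put $U(a,x)=(\gamma^i(\eta^i(R(a,x))))_i$.

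Let $\xi$ be uniform on the unit cube and independent of $(a,x)$. For $\delta>0$, let $e_j$ be the fractional part of $x_j/\delta+\xi_j$, and put $x'=x-\delta e$. Then $e$ is uniform and independent of $(a,x)$. Moreover, $x'_j$ depends only on $(x_j,\xi_j)$ and lies in $\delta(\mathbb Z-\xi_j)$.

For fixed $\xi$, define $\gamma_\xi$ as follows. DM $i$ computes its label and sources from $y^i$, replaces each source $x_j$ by $x'_j$, converts the result back to a measurement, and applies $\gamma^i$. This policy has countable range. Its joint action is $U(a,x')$ whenever $(a,x)$ and $(a,x')$ both lie in $G$.

**Step 2.** As $\delta\downarrow0$, the laws of $(a,x\pm\delta e,e)$ converge in total variation to that of $(a,x,e)$. Therefore
$$
\begin{aligned}
E\,J(\gamma_\xi)&\le E\,c\big(R(a,x'+\delta e),U(a,x')\big)+2\epsilon+o(1)\\
&=E\,c\big(R(a,x+\delta e),U(a,x)\big)+2\epsilon+o(1).
\end{aligned}
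$$
The same convergence and Lusin's theorem give $R(a,x+\delta e)\to R(a,x)$ in probability. Only the state argument now varies, so the last expectation tends to $J(\gamma)$. Lemma 3.1(b) gives $\limsup_\sigma J^*_\sigma\le J(\gamma)+2\epsilon$. Since $\gamma$ and $\epsilon$ are arbitrary, the result follows. ∎

In particular, a single DM is always noise stable: its largest atoms become labels, and the nonatomic part of its measurement becomes one source.

### 3.3. For analytic measurements, shared sources are necessary

The following is the main result.

**Theorem 3.6.** Under (A), the following are equivalent.

(i) The information structure is noise stable.

(ii) It nearly reduces to shared sources.

(iii) $\inf_{\sigma>0}J^*_\sigma=J^*$ whenever $\mathbb U^i=\mathbb R^{k_i}$ and $c$ is $[0,1]$-valued, lower semicontinuous, and Lipschitz in $\omega$ uniformly in $u$.

In particular, under (A), noise stability does not depend on the densities of the $v^i$.

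**Proof program.** Theorem 3.5 gives (ii)⇒(i), and (i)⇒(iii) is immediate. From (iii) we obtain fine quantizers of the state that every DM can follow from its own measurement (Lemma 4.1). Such quantizers force infinitesimal common information to be integrable (Lemma 4.2), and they exclude diamonds (Lemma 4.3). This produces sources locally. Lemma 4.4 then lets the DMs agree on the numerical values of these sources, off a small event.

## 4. Proof of the main theorem

On a manifold, "a.e." refers to Lebesgue measure in charts. "Eventually" means for all $n$ beyond an index that may depend on the point. We repeatedly use that, under a surjective submersion, a Borel set is null exactly when its preimage is null.

### 4.1. Consistent quantizers

**Lemma 4.1.** Assume (A) and (iii), and let $A_1,A_2,\dots\subset\Omega$ be Borel. There are finite-range Borel maps $F_n:\Omega\to\Omega$ and $g^i_n:\mathbb R^{k_i}\to\mathbb R^{k_i}$ such that, for a.e. $\omega$,
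$$F_n\omega\to\omega,\qquad \eta^i(F_n\omega)=g^i_n(\eta^i\omega)\ \text{ eventually, for every } i,\tag{4.1}$$
and, for each $k$, $1_{A_k}(F_n\omega)=1_{A_k}(\omega)$ eventually.

*Proof.* By Lusin's theorem, choose a compact $C_n\subset\Omega$ with $P(\Omega\setminus C_n)<2^{-n}$ on which $1_{A_1},\dots,1_{A_n}$ are continuous. Choose $0<r_n<2^{-n}$ so that these indicators agree at any two points of $C_n$ within distance $2r_n$. Put
$$c_n(\omega,u)=\min\{1,\ \operatorname{dist}(\omega,C_n\cap\eta^{-1}(u))/r_n\},$$
with value $1$ if the set is empty. This cost is of the type in (iii), and the policy $u^i=y^i$ costs less than $2^{-n}$. By (iii) and Lemma 3.1(a), some finite-range policy $(g^i_n)_i$ also costs less than $2^{-n}$.

For each of its finitely many joint actions $u$, choose a finite $r_n$-net in $C_n\cap\eta^{-1}(u)$. Where the realized cost is below $1$, let $F_n\omega$ be the first point of the corresponding net within $2r_n$ of $\omega$. Elsewhere let $F_n$ be constant. The Borel–Cantelli lemma gives the conclusions. ∎

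We call any sequence of finite-range Borel maps satisfying (4.1) a *quantizing sequence*.

### 4.2. Two local obstructions

**Lemma 4.2.** Let $Z\subset\mathbb R^a\times\mathbb R^b$ be an embedded analytic submanifold whose projections $X$ and $Y$ to the factors are submersions. Suppose there are finite-range Borel maps $f_n,g_n$ such that, for a.e. $(x,y)\in Z$, the point $(f_nx,g_ny)$ tends to $(x,y)$ and eventually lies in $Z$. Then $D=\ker dX+\ker dY$ is involutive.

*Proof.* The two kernels meet trivially, so $D$ has constant rank. Take a counterexample with $a+b$ minimal. The hypothesis passes to open subsets of $Z$ and survives local changes of coordinates in either factor. We may thus assume that $D$ is involutive at no point, and shrink $Z$ freely.

**Step 1: finitely many incident points determine $y$.** Split $x=(s,s')$ so that $(s,y)$ are coordinates on $Z$, ranging over a box, and write $s'=H(s,y)$. The annihilator of $D$ is the intersection of the row spaces of $dX$ and $dY$. It is spanned by the components of $\partial_yH\,dy$.

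Choose $m\geq1$, points $s_1,\dots,s_m$ and a point $y$ that maximize the rank of $y\mapsto(H(s_j,y))_{j\le m}$. Near that point take coordinates $y=(\bar y,r)$ in which this map is an immersion in $\bar y$ and is independent of $r$. Adding another $s$ to the list cannot raise the rank. Hence $H$ does not depend on $r$.

Put $\bar Z=\{(s,H(s,\bar y),\bar y)\}$. By Fubini's theorem, for a suitable $r_0$ the hypothesis holds on $\bar Z$ with $f_n$ and the $\bar y$-component of $g_n(\cdot,r_0)$. Also, $D$ is the preimage of the corresponding distribution on $\bar Z$. So $\bar Z$ is a counterexample, and minimality shows that there are no $r$-coordinates.

Let $Z^{(m)}$ be the manifold of tuples $(y,x_1,\dots,x_m)$ with all $(x_j,y)\in Z$. By analyticity we obtain:

$(*)$ The map $(y,x_1,\dots,x_m)\mapsto(x_1,\dots,x_m)$ is an immersion, hence locally injective, at a.e. point of $Z^{(m)}$.

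This persists when $Z$ is shrunk. We may therefore also assume its counterpart with $x$ and $y$ exchanged.

**Step 2: a leaf and a scale.** Shrink $Z$ so that the sections of $D$ and their iterated brackets span a distribution of constant rank. By the Frobenius theorem, after shrinking again, this distribution is $\ker dw$ for a submersion $w$ that is both a function of $x$ and a function of $y$. Take coordinates $(w,\tilde x,\tau)$ on $Z$, ranging over a box, with $(w,\tilde x)$ equivalent to $x$. Since $\ker dX\subset D\subsetneq\ker dw$, there is at least one $\tilde x$-coordinate.

By Fubini's theorem, fix a value of $w$ such that the hypothesis, $(*)$ and its counterpart hold a.e. on the corresponding level sets. The level set $Z_w$ is a box in some $\mathbb R^l$. On it, the sections of $\ker dX$ and $\ker dY$ are bracket generating.

Fix a closed ball $B$ in the $\tilde x$-box. For small $h\ge0$, let $e_n(h)$ be the proportion of pairs $(\tilde x,v)\in B\times\{|v|\le1\}$ with
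$$f_n(w,\tilde x+hv)=f_n(w,\tilde x).$$
Since $f_n$ has finite range, $e_n$ is continuous. We have $e_n(0)=1$, and $e_n(h)\to0$ for each fixed $h>0$. So there are $h_n\to0$ with
$$e_n(h_n)=1/2\quad\text{for all large } n.\tag{4.2}$$

For $(z,\dot z)\in Z_w\times\mathbb R^l$, define
$$\chi_n=1\{f_nX(z+h_n\dot z)=f_nX(z)\},\qquad \chi'_n=1\{g_nY(z+h_n\dot z)=g_nY(z)\}.$$
On each compact set, these are defined for large $n$.

**Step 3: $\chi_n-\chi'_n\to0$ in $L^1_{\rm loc}$.** This assertion does not depend on the coordinates on $Z_w$. Indeed, a coordinate change $\varphi$ acts by
$$(z,\dot z)\mapsto\big(\varphi(z),(\varphi(z+h\dot z)-\varphi(z))/h\big),$$
which is a smooth family of local diffeomorphisms up to and including $h=0$. So use local coordinates $z=(\tilde y,s)$, with $\tilde y$ equivalent to $y$ on $Z_w$.

Let $\zeta=(\tilde y,s_1,\dots,s_m)$ and $\dot\zeta$ range over compact boxes, the same box being used for each pair $(s_j,\dot s_j)$. View $\zeta$ and $\zeta+h_n\dot\zeta$ as points of $Z^{(m)}$, and apply $(g_n,f_n,\dots,f_n)$ to both. By the hypothesis and translation invariance, both images lie in $Z^{(m)}$ outside a set of measure $o(1)$, and both converge in measure to $\zeta$.

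By $(*)$, the set where their $x$-components all agree and their $y$-components differ has measure $o(1)$. This says that
$$\int(1-\chi'_n)\Big(\int\chi_n\,ds\,d\dot s\Big)^m d\tilde y\,d\dot{\tilde y}\to0.$$
Hölder's inequality gives $\chi_n(1-\chi'_n)\to0$ in $L^1_{\rm loc}$. The counterpart of $(*)$ gives $\chi'_n(1-\chi_n)\to0$.

**Step 4: $\chi_n$ is asymptotically constant.** For a smooth section $\xi$ of $\ker dX$ or $\ker dY$ on $Z_w$, define
$$\xi^c_h(z,\dot z)=\Big(\xi(z),\frac{\xi(z+h\dot z)-\xi(z)}h\Big),\qquad \xi^v_h(z,\dot z)=\big(0,\xi(z+h\dot z)\big).$$
These fields extend smoothly to $h=0$. Their flows move $z$ and $z+h\dot z$ along integral curves of $\xi$. Hence, at $h=h_n$, each flow preserves $\chi_n$ or $\chi'_n$.

At $h=0$ we have $[\xi^c_0,\theta^c_0]=[\xi,\theta]^c_0$ and $[\xi^c_0,\theta^v_0]=[\xi,\theta]^v_0$. So these fields are bracket generating on $Z_w\times\mathbb R^l$.

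Fix a point $q_0$ of this space, and take $\Psi$ and $t^0$ from Theorem 3.3. Let $\Psi_h$ be the same composition with parameter $h$. The partial compositions have locally uniformly bounded inverse Jacobians in $q$. Applying Step 3 at each intermediate point gives
$$\iint|\chi_n(\Psi_{h_n}(t,q))-\chi_n(q)|\,dt\,dq\to0$$
on a neighborhood of $(t^0,q_0)$.

The map $(t,q)\mapsto(q,\Psi_h(t,q))$ is a submersion at $(t^0,q_0)$ for $h=0$, and it depends smoothly on $h$. For small $h$, its image measure therefore dominates a fixed positive multiple of Lebesgue measure on $O\times O$, where $O$ is a fixed neighborhood of $q_0$. Thus
$$\iint_{O\times O}|\chi_n(q)-\chi_n(q')|\,dq\,dq'\to0.$$
A diagonal subsequence of $\chi_n$ consequently converges in $L^1_{\rm loc}$ to a locally constant function with values in $\{0,1\}$. Since $Z_w\times\mathbb R^l$ is connected, the limit is constant. But by (4.2), $\chi_n$ has mean $1/2$ on a fixed compact set, a contradiction. ∎

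**Lemma 4.3.** Let $r\ge1$, and let $U\subset\mathbb R^k\times\mathbb R^{2r}$ be open and nonempty. For $j=1,2,3$, let $X_j(w,x)=(w,B_j(w,x))$ with $B_j:U\to\mathbb R^r$ analytic. Suppose that $(w,B_i,B_j)$ is a diffeomorphism onto its image whenever $i\ne j$. Then there are no finite-range Borel maps $f_{j,n}$ such that, for a.e. $q\in U$, the triple $(f_{j,n}X_jq)_j$ tends to $(X_jq)_j$ and eventually lies in $\Gamma=(X_1,X_2,X_3)(U)$.

*Proof.* Suppose such maps exist. Fix $w$ so that the stated property holds for a.e. $x$ in a nonempty slice of $U$. After linear changes of coordinates, the derivatives of $B_j(w,\cdot)$ at some point are those in Theorem 3.2. Choose a closed ball $O$ around that point on which the theorem holds with $1+\delta=1.05$, and on which each $(B_i,B_j)$ has absolute Jacobian at most $1.05$.

Let $G_n\subset O$ be the set where the triple lies in $\Gamma$ and $|f_{j,n}X_j-X_j|\le\delta_n$ for all $j$. If $\delta_n\to0$ slowly enough, then $|G_n|\to|O|$. For each triple $\tau$ attained on $G_n$, put
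$$A^\tau_j=\{b: f_{j,n}(w,b)=\tau_j,\ |(w,b)-\tau_j|\le\delta_n\}.$$

Any two entries of a point of $\Gamma$ determine the third. For fixed $i\ne j$, the products $A^\tau_i\times A^\tau_j$ are therefore disjoint. They lie within $4\delta_n$ of the compact set $(B_i,B_j)(O)$, so their total measure is at most $1.05|O|+o(1)$. Theorem 3.2 and the arithmetic–geometric mean inequality give
$$|G_n|\le1.05\,\frac{\sqrt3}2\sum_\tau\frac13\sum_{i<j}|A^\tau_i||A^\tau_j|\le(1.05)^2\frac{\sqrt3}2|O|+o(1).$$
The constant is less than $0.96$, a contradiction. ∎

### 4.3. The global obstruction

Let $T$ be a finite disjoint union of open subsets of Euclidean spaces. Let $\nu$ be a probability measure on $T$ with a continuous positive density. Let $\Phi$ be a finite set of diffeomorphisms between open subsets of $T$, closed under inverses. It defines a graph in which $t$ is joined to $\phi t$. A *word* is a composition of members of $\Phi$, and an *orbit* is a component of this graph.

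**Lemma 4.4.** Suppose that, for every finite family $\mathcal A$ of Borel sets, there are finite-range Borel maps $f_n:T\to T$ with the following property. For a.e. $t$, we have $f_nt\to t$ and, eventually,
$$1_A(f_nt)=1_A(t)\quad(A\in\mathcal A),\qquad f_n\phi t=\phi f_nt\quad(\phi\in\Phi\text{ defined at }t).$$
Then for every $\epsilon>0$ there is a Borel set $B$ with $\nu(B)\le\epsilon$ such that the graph induced on $T\setminus B$ has finite components.

*Proof.* We follow the level-set and exhaustion scheme of [5, 13]. Let $j_\phi$ be the Jacobian of $\phi$ with respect to $\nu$. Two words have equal derivatives at a.e. point where they agree. After deleting a null union of orbits, each orbit therefore carries positive weights $\rho$, unique up to scale, with $\rho(\phi t)=j_\phi(t)\rho(t)$.

For $\Lambda\subset A$, let $\partial_A\Lambda$ be the set of neighbors of $\Lambda$ in $A\setminus\Lambda$. Call $\Lambda$ a *Følner set of $A$* if it is a nonempty finite subset of one orbit and $\rho(\partial_A\Lambda)\le\epsilon\rho(\Lambda)$.

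**Step 1: every Borel set $A$ of positive measure has a Følner set.** Put $A_\phi=A\cap\phi^{-1}A$, and take $f_n$ for the family consisting of $A$ and the sets $A_\phi$. Fix $\delta>0$. Let $G_n$ consist of those $t\in A$ for which $f_nt\in A$ and, whenever $f_nt\in A_\phi$,
$$t\in A_\phi,\qquad f_n\phi t=\phi f_nt,\qquad j_\phi(f_nt)\le j_\phi(t)+\delta.$$
Then $\nu(A\setminus G_n)\to0$.

Put $m(a)=\nu(G_n\cap f_n^{-1}a)$. For $a\in A_\phi$, the map $\phi$ sends $G_n\cap f_n^{-1}a$ into $A\cap f_n^{-1}(\phi a)$. Hence
$$j_\phi(a)m(a)\le m(\phi a)+\delta m(a)+\nu\big((A\setminus G_n)\cap f_n^{-1}(\phi a)\big).$$
Fix weights on the finitely many orbits that meet the support of $m$, and put $\Lambda_r=\{a:m(a)>r\rho(a)\}$. Then $\int_0^\infty\rho(\Lambda_r)\,dr=\nu(G_n)$, while
$$\int_0^\infty\rho(\partial_A\Lambda_r)\,dr\le\sum_\phi\sum_{a\in A_\phi}\big(j_\phi(a)m(a)-m(\phi a)\big)_+\le|\Phi|\big(\delta+\nu(A\setminus G_n)\big).$$
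For small $\delta$ and large $n$, some $\Lambda_r$ thus satisfies $\rho(\partial_A\Lambda_r)<\epsilon\rho(\Lambda_r)$. Its intersection with some orbit is a Følner set.

**Step 2: exhaustion.** The union of the Følner sets of $A$ is Borel and has positive measure. Otherwise we could delete all orbits that meet it and contradict Step 1.

There are only countably many words. So there are a Borel set $E$ of positive measure and words $\psi_1,\dots,\psi_{l'}$ such that, for $t\in E$, the points $\psi_jt$ are distinct, the first $l$ form a Følner set, and the others form its boundary in $A$. Shrink $E$ so that the sets $\psi_jE$ are disjoint. Integrating the Følner inequality gives
$$\nu\Big(\bigcup_{j>l}\psi_jE\Big)\le\epsilon\,\nu\Big(\bigcup_{j\le l}\psi_jE\Big).$$
Put the set on the left into $B$, and remove both sets from $A$.

Start with the whole space and repeat, taking intersections at limit ordinals. Each stage removes positive measure, so at a countable stage only a null set remains. Add it, and the orbits deleted at the outset, to $B$. Then $\nu(B)\le\epsilon$, and each component of $T\setminus B$ lies in one of the chosen finite sets. ∎

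### 4.4. Construction of the sources

*Proof of (iii)⇒(ii) in Theorem 3.6.* Fix $\epsilon>0$.

**Step 1: reduction to submersions.** Apply Theorem 3.4 to each $\eta^i$ on a finite union of closed cubes of probability at least $1-\epsilon$. Keep the points that lie in an open piece for every $i$. This gives an open set $\Omega'$ with $P(\Omega')\ge1-\epsilon$, and surjective analytic submersions $\eta^i:\Omega'\to M^i$. Here $M^i\subset\mathbb R^{k_i}$ is a finite disjoint union of analytic submanifolds, which we give the disjoint union topology.

Put $M=\Omega'\sqcup M^1\sqcup\dots\sqcup M^N$. For a quantizing sequence, write $F_n$ also for $g^i_n$ on $M^i$. Then, for a.e. $p\in M$, the point $F_np$ eventually lies in $M$ and tends to $p$.

**Step 2: respected variables.** A *variable* is an analytic submersion $X$ from an open subset of $M$ to some $\mathbb R^k$, $k\ge0$. Let $V_X(p)\subset T^*_pM$ be the span of the differentials of its components. Call $X$ *respected* if, for every quantizing sequence, there are finite-range Borel maps $f^X_n$ such that
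$$X(F_np)=f^X_n(Xp)\quad\text{eventually, for a.e. } p\in\operatorname{dom}X.$$
Charts and the map to $\mathbb R^0$ are respected. Restrictions and analytic changes of coordinates in the range preserve the property. So do the following operations.

*Transport.* By (4.1), if a variable $Y$ on $M^i$ is respected, then so is $Y\circ\eta^i$. Conversely, if $Y\circ\eta^i$ is respected on an open set $U$, then $Y$ is respected on $\eta^i(U)$.

*Join.* Let $X,Y$ be respected, with $(X,Y)$ of constant rank near $p$. Near $p$, some subtuple of $(X,Y)$ is a submersion that determines $(X,Y)$. It is respected, and its cotangent space is $V_X+V_Y$.

*Meet.* In the same situation, apply Lemma 4.2 to the local image of $(X,Y)$, using a sequence from Lemma 4.1. It shows that $\ker dX+\ker dY$ is involutive. Hence, near $p$, there is a variable $W$ with $V_W=V_X\cap V_Y$.

Take box coordinates $(w,s,t,r)$ in which $W=w$, while $X$ and $Y$ are equivalent to $(w,s)$ and $(w,t)$. For any quantizing sequence we have, a.e. and eventually,
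$$W\circ F_n=\alpha_n(w,s)=\beta_n(w,t),$$
with $\alpha_n,\beta_n$ of finite range. By Fubini's theorem there is $t_0$ such that $\alpha_n(w,s)=\beta_n(w,t_0)$ eventually, for a.e. $(w,s)$. So $W$ is respected.

**Step 3: distributive lattices.** Start with a countable atlas of $M$ and the map to $\mathbb R^0$. Repeatedly adjoin

- joins and meets, wherever a pair has locally constant rank;
- pullbacks by the $\eta^i$;
- pushforwards, wherever a variable locally factors through some $\eta^i$.

By second countability, countably many neighborhoods suffice for each operation. After countably many rounds we obtain a countable family $\mathcal R$ of respected variables, which we enumerate.

Call $p$ *generic* if each pair in $\mathcal R$ defined at $p$ has constant rank near $p$. By analyticity, a.e. point is generic. At a generic point, $V_X(p)\subset V_Y(p)$ implies that $X$ is locally an analytic function of $Y$. Moreover,
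$$\mathcal L(p)=\{V_X(p):X\in\mathcal R,\ p\in\operatorname{dom}X\}$$
is a lattice containing $0$ and $T^*_pM$.

Suppose that $X_1,X_2,X_3$ represent a diamond in $\mathcal L(p)$. Choose coordinates $(w,x)$ on the range of their common join, with $w$ their common meet. Locally, and after changes of coordinates, the $X_j$ then have the form in Lemma 4.3. Since $(f^{X_j}_nX_jq)_j=(X_jF_nq)_j$ eventually for a.e. $q$, this contradicts that lemma. Thus $\mathcal L(p)$ is distributive and finite.

If $\omega$ and $y=\eta^i(\omega)$ are generic, closure under transport shows that pullback identifies
$$\mathcal L(y)\quad\text{with}\quad\{V\in\mathcal L(\omega):V\subset(d\eta^i)^*T^*_yM^i\}.\tag{4.3}$$
In particular, an irreducible $\alpha$ of $\mathcal L(y)$ is irreducible in $\mathcal L(\omega)$, with the same $\alpha^-$.

**Step 4: agreeing on values.** For generic $p$ and irreducible $\alpha\in\mathcal L(p)$, let $X_{p,\alpha}$ be the first member of $\mathcal R$ that represents $\alpha$ at $p$. This choice is Borel, being determined by countably many rank conditions.

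In the situation of (4.3), we have
$$X_{y,\alpha}\circ\eta^i=\phi\circ X_{\omega,\alpha}$$
on a neighborhood $U$ of $\omega$, where $\phi$ is an analytic diffeomorphism with domain $X_{\omega,\alpha}(U)$. Countably many such identities cover all generic cases. So finitely many cover all $i$ and $\alpha$ outside a further event of probability at most $\epsilon$. Let $T$ be the disjoint union of the ranges of the variables in these identities, and choose $\nu$ as in Section 4.3. Let $\Phi$ consist of the maps $\phi$ and their inverses.

The maps $f^X_n$, redefined where they leave the range of $X$, give finite-range maps $f_n:T\to T$ that tend to the identity a.e. If $Y\eta^i=\phi X$ on $U$, then, a.e. on $U$ and eventually,
$$f_n\phi X=YF_n\eta^i=Y\eta^iF_n=\phi XF_n=\phi f_nX.$$
This gives the commutation property for $\phi$, and hence for $\phi^{-1}$. To preserve given Borel subsets of $T$, include their preimages under the maps $X$ and $Y\eta^i$ among the sets $A_k$ of Lemma 4.1. So Lemma 4.4 applies.

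The finitely many image measures of $P$ on $T$ are absolutely continuous. We can therefore choose $B$ so that, outside a further event of probability at most $\epsilon$, none of the values $X(\omega)$ and $Y(\eta^i\omega)$ lies in $B$.

Fix a Borel linear order on $T$. For $t\in T\setminus B$, let $\psi_t$ be the first word that sends $t$ to the least point of its finite component. Put
$$\tilde X_{p,\alpha}=\psi_t\circ X_{p,\alpha},\qquad t=X_{p,\alpha}(p),$$
using the identity for $\psi_t$ if $t$ is not a point of $T\setminus B$. These variables come from a countable family, and $\tilde X_{p,\alpha}$ still represents $\alpha$ at $p$.

Outside the excluded events, $\tilde X_{\omega,\alpha}$ and $\tilde X_{y,\alpha}\circ\eta^i$ have the same value at $\omega$. Two smooth maps have equal derivatives a.e. on the set where they agree. So, after deleting a null set, these two maps also have the same derivative at $\omega$.

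**Step 5: sources and labels.** From each $\tilde X_{p,\alpha}$, take the first subtuple of components whose differentials at $p$ form a basis of $\alpha$ modulo $\alpha^-$. By (L), these subtuples, listed in the order inherited from $\mathcal R$, form a chart near $p$. Let $\kappa(p)$ be its value at $p$.

Only countably many maps occur. Up to a null set, $M$ is therefore a countable disjoint union of Borel pieces, on each of which $\kappa$ is the restriction of one injective chart. In particular, the image of $P|_{\Omega'}$ under $\kappa$ is absolutely continuous on $\mathbb R^d$. By Step 4, outside an event of probability at most $3\epsilon$,
$$\text{every entry of }\kappa(y^i)\text{ is an entry of }\kappa(\omega),\quad i=1,\dots,N.\tag{4.4}$$

Discard a further event of probability at most $\epsilon$, so that each $y^i$ visits only finitely many pieces. The entries of $\kappa(\omega)$ are a.s. distinct. So we can partition $\mathbb R$ into intervals $I_1,\dots,I_m$ that separate them, outside one more event of probability at most $\epsilon$. Let $G$ be the remaining event; then $P(G)\ge1-5\epsilon$.

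On $G$, let $x_j$ be the entry of $\kappa(\omega)$ in $I_j$, if there is one. In all other cases, let $x_j$ be a fresh independent Gaussian variable. There are finitely many assignments of entries to intervals, and the law of $x$ restricted to each is absolutely continuous. So $x$ has a density.

On $G$, let $a^i$ record the piece containing $y^i$ and the ordered list of intervals containing the entries of $\kappa(y^i)$. Off $G$, let $a^i$ be constant. Let $S^i(a^i)$ be the set of indices of the listed intervals. By (4.4), on $G$ the corresponding sources are exactly the entries of $\kappa(y^i)$. Since $\kappa$ is injective on each piece, $y^i$ and $(a^i,(x_j)_{j\in S^i(a^i)})$ are Borel functions of each other on $G$. This proves (ii). ∎

## 5. Consequences and examples

Steps 2 and 3 of the last proof, with $\epsilon\downarrow0$, give a differential test.

**Corollary 5.1.** Under (A), noise stability implies the following at a.e. $\omega$. The row spaces of the $d\eta^i(\omega)$ generate a distributive lattice, and each $\ker d\eta^i+\ker d\eta^j$ is involutive near $\omega$.

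**Corollary 5.2.** Let $y^i=H^i\omega$, where $\omega$ has a positive density on an open subset of $\mathbb R^d$. The structure is noise stable if and only if the row spaces of the matrices $H^i$ generate a distributive lattice.

*Proof.* Necessity is Corollary 5.1. Conversely, (L) gives linear coordinates in which each DM observes a subset of the coordinates. Apply Theorem 3.5. ∎

Thus, for such a state, two linear sensors are always noise stable, while three need not be. In the simplest three-sensor case, placed on the circle, the loss can be computed exactly.

**Example 5.3 (a loss of exactly 1/4).** Let $y^1,y^2$ be independent and uniform on $\mathbb R/\mathbb Z$, and let $y^3=-y^1-y^2$, each represented in $[0,1)$. Actions lie in $\mathbb R/\mathbb Z$. The cost is $\min\{1,4\max_i\operatorname{dist}(u^i,y^i)\}$ if $u^1+u^2+u^3=0$, and it is $1$ otherwise. Then
$$J^*=0,\qquad J^*_\sigma\ge\tfrac14\ \text{ for all }\sigma>0,\qquad \lim_{\sigma\downarrow0}J^*_\sigma=\tfrac14.$$

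Rounding to the nearest multiple of $1/n$, for $n\ge2$, preserves the zero sum with probability $3/4$. Lemma 3.1(b) then gives the upper bound.

For the lower bound, take a finite-range policy and actions with sum zero. Let $m_i$ be the measure of $\{e\in(-\frac14,\frac14):\gamma^i(u^i+e)=u^i\}$. When the cost is below $1$, the three errors sum to zero as real numbers. By the Riesz rearrangement inequality [14, Theorem 3.7], the probability that these actions are taken with cost below $1$ is at most
$$\big|\{(s,t):|s|\le\tfrac{m_1}2,\ |t|\le\tfrac{m_2}2,\ |s+t|\le\tfrac{m_3}2\}\big|\le\tfrac14\sum_{i<j}m_im_j.$$
Indeed, the area is $\frac14(2\sum_{i<j}m_im_j-\sum_im_i^2)$ if the $m_i$ satisfy the triangle inequalities, and it is the product of the two smallest otherwise. Any two of the actions determine the third, so the sum over all triples is at most $3/4$. Now apply Lemma 3.1(a).

**Example 5.4 (bearings).** Let $\omega$ have a positive density on $\mathbb R^3$, and let $y^i=(\omega-p_i)/|\omega-p_i|$ for distinct points $p_i$. The structure is noise stable exactly when $N\le3$ and the $p_i$ are affinely independent.

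The kernels of the $d\eta^i$ are the lines $\mathbb R(\omega-p_i)$, which are distinct a.e. By Corollary 5.1, duality and (L), noise stability forces them to be linearly independent. Conversely, for three noncollinear points, take as sources the azimuths of $\omega$ about the three axes $p_ip_j$. They have a joint density, and $y^i$ is a.s. equivalent to the two azimuths whose axes pass through $p_i$. The same sources serve for fewer sensors.

**Example 5.5 (non-integrability).** Let $\omega=(a,b,s)$ be standard Gaussian. DM 1 observes the parameters of a line, $y^1=(a,b)$, and DM 2 observes a point on it, $y^2=(s,as+b)$. The sum of the two kernels is the contact distribution $\ker(s\,da+db)$. The structure is therefore not noise stable, although each of its linearizations is.

**Example 5.6 (non-amenability).** Let $t$ be uniform on $(0,1)^2$, and let $j$ be independent and uniform on $\{0,1,2\}$. Put $y^1=t$ and $y^2=A_jt \bmod 1$, where
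$$A_0=I,\qquad A_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A_2=A_1^{\mathsf T}.$$
Assumption (A) holds on three disjoint squares with finitely many segments removed. Both measurements are local diffeomorphisms, so the test in Corollary 5.1 is passed.

Suppose the structure were noise stable. Lemma 4.1 would give $g^2_n(A_jt)=A_jg^1_n(t)$ modulo $1$, eventually for a.e. $t$. The case $j=0$ identifies the two maps, so Lemma 4.4 would apply to $\Phi=\{A_1^{\pm1},A_2^{\pm1}\}$ and Lebesgue measure $\nu$.

These matrices generate a free group, which acts freely a.e. and preserves $\nu$. Almost every orbit is thus a $4$-regular tree, in which a connected set of $k$ vertices has $2k+2$ outgoing edges. Counting edges by means of the invariant measure gives $4\nu(B)\ge2(1-\nu(B))$ whenever $T\setminus B$ has finite components. This contradicts Lemma 4.4.

Finally we return to the dynamic setting of [12]. Adjoin to the state an independent fair sign $b$. Append a DM $N+1$ whose measurement takes finitely many real values, with a Borel kernel $p(\cdot\mid\omega,b,u^1,\dots,u^N)$ that is continuous in $\omega$. Call this a *one-step extension*. In its noisy version, all $N+1$ measurements are perturbed.

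**Corollary 5.7.** Under (A), the structure nearly reduces to shared sources if and only if $J^*_\sigma\to J^*$ in every one-step extension with a bounded continuous cost and convex Borel action sets in Euclidean spaces.

*Proof.* Suppose it nearly reduces to shared sources, and fix a policy for the last DM. Averaging over $b$ and that DM's measurement gives a cost of the type in Definition 2.1. The last DM can decode its finite-valued measurement with an error probability that vanishes with $\sigma$, uniformly over the other policies. Theorem 3.5 now gives convergence.

Otherwise, take a cost $c$ that violates (iii). Let $y^{N+1}=0$ with probability $c(\omega,u^1,\dots,u^N)$, and $y^{N+1}=b$ otherwise. Use the cost $(u^{N+1}-b)^2$ with $u^{N+1}\in[-1,1]$. With or without noise, an erasure has conditional expected cost at least $1$. Without noise, $u^{N+1}=y^{N+1}$ costs $1$ on an erasure and $0$ otherwise. So the extension inherits the gap of $c$. ∎

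**Remark 5.8.** The problems just constructed satisfy the hypotheses of [12, Theorem 3.5] but not the convergence asserted there. In Step 2 of that proof, the exceptional set from Lusin's theorem is small under the noiseless law. It is then treated as small under the perturbed laws, which may be singular with respect to the noiseless one.

## 6. Discussion and Conclusion

For static analytic measurements of a state with a positive density, stability under vanishing noise for all bounded state-continuous costs is equivalent to an approximate change of measure to shared independent sources. Examples 5.3, 5.5 and 5.6 show that distributivity, integrability and amenability each matter.

The necessity proof uses finite dimension, and it uses analyticity to obtain constant ranks almost everywhere. We do not know whether it extends to smooth measurements. We have also not characterized general dynamic information structures, in which real-valued measurements depend on earlier actions.

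## References

[1] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

[2] W. Beckner, *Inequalities in Fourier analysis*, Ann. of Math., 102 (1975), pp. 159–182.

[3] J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling, and T. C. Flock, *On the nonlinear Brascamp–Lieb inequality*, Duke Math. J., 169 (2020), pp. 3291–3338.

[4] G. Birkhoff, *Lattice Theory*, 3rd ed., American Mathematical Society, 1967.

[5] A. Connes, J. Feldman, and B. Weiss, *An amenable equivalence relation is generated by a single transformation*, Ergodic Theory Dynam. Systems, 1 (1981), pp. 431–450.

[6] P. Diaconis, X. Shao, and K. Soundararajan, *Carries, group theory, and additive combinatorics*, Amer. Math. Monthly, 121 (2014), pp. 674–688.

[7] M. Greinecker, M. Meier, and K. Podczeck, *Sequential equilibria in a class of infinite extensive form games*, arXiv:2604.25784, 2026.

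[8] R. M. Hardt, *Stratification of real analytic mappings and images*, Invent. Math., 28 (1975), pp. 193–208.

[9] Z. Hellman and Y. J. Levy, *Bayesian games with a continuum of states*, Theoretical Economics, 12 (2017), pp. 1089–1120.

[10] Z. Hellman and Y. J. Levy, *Equilibria existence in Bayesian games: Climbing the countable Borel equivalence relation hierarchy*, Math. Oper. Res., 47 (2022).

[11] I. Hogeboom-Burr and S. Yüksel, *Continuity properties of value functions in information structures for zero-sum and general games and stochastic teams*, arXiv:2109.11035, 2021.

[12] I. Hogeboom-Burr and S. Yüksel, *Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements*, arXiv:2111.15120, 2021.

[13] V. A. Kaimanovich, *Amenability, hyperfiniteness, and isoperimetric inequalities*, C. R. Acad. Sci. Paris Sér. I, 325 (1997), pp. 999–1004.

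[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.

[15] P. R. Milgrom and R. J. Weber, *Distributional strategies for games with incomplete information*, Math. Oper. Res., 10 (1985), pp. 619–632.

[16] N. Saldi, S. Yüksel, and T. Linder, *Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control*, IEEE Trans. Automat. Control, 62 (2017), pp. 2360–2373.

[17] L. Schuchman, *Dither signals and their effect on quantization noise*, IEEE Trans. Commun. Technol., 12 (1964), pp. 162–165.

[18] H. S. Witsenhausen, *The intrinsic model for discrete stochastic control: Some open problems*, Lecture Notes in Econ. and Math. Syst., 107 (1975), pp. 322–335.

[19] H. S. Witsenhausen, *Equivalent stochastic control problems*, Math. Control Signals Systems, 1 (1988), pp. 3–11.

[20] S. Yüksel, *A universal dynamic program and refined existence results for decentralized stochastic control*, SIAM J. Control Optim., 58 (2020), pp. 2711–2739.

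[21] S. Yüksel and T. Linder, *Optimization and convergence of observation channels in stochastic control*, SIAM J. Control Optim., 50 (2012), pp. 864–887.
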